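# Computational Limits of Nonconvex CAV Platooning Control under Aerodynamic Drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platoon centered model predictive control (MPC) becomes nonconvex when aerodynamic drag is modeled over a horizon $p\ge2$. The fully distributed scheme of Shen, Kammara and Du seeks a KKT point of this problem. We study how far that guarantee can be improved when the diagonal weights are arbitrary. For identical vehicles with a fixed positive drag coefficient, under mild physical conditions, the problem is NP-hard already at $p=2$. It is NP-hard both to approximate the optimal cost within an exponential factor and to compute the applied controls to a fixed accuracy. At a larger constant horizon, approximating the applied controls of any KKT point is CLS-hard. These fixed-horizon instances have long platoons and exponentially spread weights. Conversely, for fixed $p$ and bounded data, a fully distributed scheme finds an exactly feasible plan within $\varepsilon$ of the optimal cost in time $\varepsilon^{-2p}$ times a polynomial. Under the exponential time hypothesis, this exponent is optimal up to a constant factor.

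## 1 Introduction

Platoon centered control chooses the inputs of a string of connected and autonomous vehicles (CAVs) by solving one optimization problem at each sample. Under linear vehicle dynamics this problem is convex and can be solved by distributed methods [2, 3]. Shen, Kammara and Du [1] add quadratic drag and rolling friction. Their problem is convex for $p=1$ and nonconvex for $p\ge2$, where they use sequential convex programming to approach a KKT point. They prove that, for a fixed instance, optimal solutions tend to the solution of the linear model as the nonlinear coefficients vanish [1, Corollary 5.1].

Real drag coefficients are small, and the only nonlinearity in the dynamics is the square of each vehicle's own speed. One may therefore hope for an efficient global solver, or at least a polynomial running time for reaching a KKT point. This paper shows that, under standard complexity assumptions, neither exists for the class of weights admitted in [1].

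Much is known about general nonconvex programs. Sahni [4] proved quadratic programming NP-hard by a reduction from subset sum, whose outline we follow. Del Pia and Khajavirad [5] show that box-constrained quartic minimization is strongly NP-hard even on a path. Fearnley et al. prove that finding KKT points is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, for smooth functions on a square [6] and for quadratic programs [7]. Bienstock and Muñoz [8] approximate polynomial programs of bounded treewidth in pseudo-polynomial time, allowing small constraint violations.

These hardness results do not cover platoons, because their reductions choose the polynomials. Here the dynamics and constraints are prescribed, all vehicles are the same, and only the initial gaps and nonnegative diagonal weights can be chosen. We know of no earlier hardness result for this problem.

Our contributions are the following.

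1. We show that drag lets a homogeneous platoon execute a program whose registers are the $p$ planned speeds (Proposition 3.1). This gives NP-hardness and inapproximability for every $p\ge2$ (Theorem 4.1). The physical assumptions hold for both homogeneous vehicle types tested in [1].
2. We prove that approximating the applied controls of any KKT point is CLS-hard at a constant horizon (Theorem 5.1).
3. We give a fully distributed global approximation scheme that violates no constraint (Theorem 6.1). Its exponent in $1/\varepsilon$ is $2p$, and the exponential time hypothesis forces an exponent linear in $p$.

Section 2 states the model, and Section 3 builds the simulation. Sections 4 and 5 prove the lower bounds. Section 6 gives the scheme, and Section 7 concludes.

## 2 Vehicle Dynamics, Constraints, and the MPC Optimization Problem

Vehicle $0$ leads, and its predicted motion is given. With time counted from the current sample, the model of [1] for the CAVs $i=1,\dots,n$ reads
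$$x_i(s+1)=x_i(s)+\tfrac\tau2\big(v_i(s)+v_i(s+1)\big),\qquad v_i(s+1)=F_i(v_i(s))+\tau u_i(s),$$
where $F_i(v):=v-\tau(c_{2,i}v^2+c_{3,i}g)$ and $c_{2,i},c_{3,i}\ge0$. For $s=1,\dots,p$, the constraints are
$$a_{i,\min}\le u_i(s-1)\le a_{i,\max},\qquad v_{\min}\le v_i(s)\le v_{\max},\qquad x_{i-1}(s)-x_i(s)\ge S_i(v_i(s)).$$
Here $a_{i,\min}<0\le v_{\min}$ and $S_i(v):=L_i+r_iv+(v-v_{\min})^2/(2|a_{i,\min}|)$.

Let $z_i:=x_{i-1}-x_i-\Delta$ and $z_i':=v_{i-1}-v_i$. Let $w_1(s):=\tau u_1(s-1)$, and $w_i(s):=\tau(u_i(s-1)-u_{i-1}(s-1))$ for $i\ge2$. The MPC problem is to minimize
$$J=\frac12\sum_{i=1}^n\sum_{s=1}^p\Big(\alpha_i^s\,z_i(s)^2+\beta_i^s\,z_i'(s)^2+\zeta_i^s\,w_i(s)^2\Big),$$
where $\alpha_i^s,\beta_i^s\ge0$ and $\zeta_i^s>0$. Its optimal value is $J^*$.

A *plan* is a choice of all controls, or equivalently of all speeds. Its *first move* $u(0)\in\mathbb R^n$ is the part that is applied. We call $z_i(s)$, $z_i'(s)$ and $w_i(s)$ the *terms* of link $i$. All data are rational and written in binary, and $\|\cdot\|$ is the maximum norm.

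The first assumption holds throughout.

**A.1** For each $i$, $\;c_{2,i}v_{\max}^2+c_{3,i}g<a_{i,\max}$, $\;r_i\ge\tau$, and $2\tau c_{2,i}v_{\max}\le1$. The initial state satisfies the speed and safety constraints, and the leader's speeds stay in $[v_{\min},v_{\max}]$.

In particular, $0\le F_i'\le1$ on the speed range. Sections 3–5 use a special case.

**A.2** The CAVs are identical, and $0<c_2v_{\max}^2<|a_{\min}|$. All vehicles start at a speed $\bar v$, which the leader keeps. The speeds $v^-:=F(\bar v)+\tau a_{\min}$ and $v^+:=F(\bar v)+\tau a_{\max}$ satisfy $v_{\min}<v^-$, $\;v^+<v_{\max}$, and $S(v^+)<\Delta$.

In those sections the physical data, including $\bar v$ and $\Delta$, are fixed. An instance consists of $n$, $p$, the initial errors $z_i(0)$, and the weights. The letter $C$ denotes constants independent of the instance.

**Remark 2.1.** The tests in [1] use $\tau=1$, $\bar v=25$, and the speed range $[10,27.78]$. For the small-size vehicles, $(v^-,v^+,S(v^+))\approx(16.8,\,26.2,\,47.6)$ and $\Delta=50$. For the large-size vehicles, these values are $(17.8,\,26.0,\,61.2)$ and $\Delta=65$. Both types satisfy A.1 and A.2.

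## 3 Simulation of Register Programs by a Homogeneous Platoon

### 3.1 Links between Adjacent Vehicles

Describe the plan of vehicle $i$ by $\mathbf y_i\in\mathbb R^p$, where $y_{i,s}:=v_i(s)-\bar v$. Put $c:=\tau c_2$, $\rho:=1-2c\bar v$, and $b^\pm:=v^\pm-\bar v$. Then $b^+>0$ and $b^-<-cv_{\max}^2$. For $y\in\mathbb R^p$, with $y_0:=0$, define
$$U_s(y):=y_s-\rho y_{s-1}+cy_{s-1}^2 .$$
Since $\tau u_i(s-1)=U_s(\mathbf y_i)+\bar v-F(\bar v)$, the control constraints become $b^-\le U_s(\mathbf y_i)\le b^+$. With $\delta:=\mathbf y_i-\mathbf y_{i-1}$, we have
$$z_i'(s)=-\delta_s,\qquad z_i(s)=z_i(0)-\tau\big(\delta_1+\dots+\delta_{s-1}+\tfrac12\delta_s\big),$$
and $w_i(s)=U_s(\mathbf y_i)-U_s(\mathbf y_{i-1})$ for $i\ge2$.

Let $\mathbf 1_s:=e_s+\dots+e_p$, so that $U_s(y+t\mathbf 1_s)=U_s(y)+t$. Fix a rational $\ell\in(0,1]$ with $6\ell<\min(b^+,\,|b^-|-cv_{\max}^2)$ and the following property.

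**(P)** Suppose $\|\mathbf y_i-t\mathbf 1_s\|\le3\ell$ for some $t\in[b^-,b^+]$, and $|z_i(\cdot)|\le5\tau\ell$. Then all constraints of vehicle $i$, except possibly the bounds on $U_s$, hold strictly.

Every small enough $\ell$ has this property, independently of $p$. Indeed, the plan $t\mathbf 1_s$ holds a constant speed in $[v^-,v^+]$ at every step other than $s$. By A.1 and A.2, the constraints in question then have a uniform positive slack when $z_i=0$.

We specify a link by its initial error and a set of *selected* terms, which will receive large weights. There are three types, with $|I|\le2$ and $|d|\le\ell$.

| Link | $z_i(0)$ | Selected terms | They vanish exactly when |
|---|---|---|---|
| release$(I)$ | $0$ | $z_i'(t)$ for $t\notin I$ | $\delta_t=0$ for $t\notin I$ |
| shift$(s,d)$ | $\tau d/2$ | $z_i(s)$, and $z_i'(t)$ for $t\ne s$ | $\delta=de_s$ |
| drag$(s,d)$ | $\tau d/2$ | $z_i(s)$, $w_i(s+1)$, and $z_i'(t)$ for $t\ne s,s+1$ | $\delta=de_s+d(\rho-cd-2cy_{i-1,s})e_{s+1}$ |

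The last two rows follow from
$$d-\delta_s=\frac2\tau z_i(s)-2\sum_{t<s}z_i'(t),\qquad w_i(s+1)=\delta_{s+1}-\delta_s(\rho-c\delta_s-2cy_{i-1,s}).\tag{1}$$
Thus a shift or drag link prescribes an affine map $\mathbf y_{i-1}\mapsto\mathbf y_i$. If the selected terms of a feasible plan have magnitude at most $\eta$, then (1) shows that this map is obeyed up to an error $Cp\eta$.

### 3.2 Programs and Their Realization

A *program* acts on registers $y=(y_1,\dots,y_p)$, initially zero. It has four kinds of instructions:

- *Release:* replace at most two specified registers by arbitrary numbers.
- *Shift:* $y_s\leftarrow y_s+d$, where $|d|\le\ell$.
- *Add:* $y_s\leftarrow y_s+\lambda y_t$, where $t<s$ and $|\lambda|\le1$.
- *Test:* require $U_s(y)\le\theta$ (an upper test) or $U_s(y)\ge\theta$, where $|\theta|\le\ell$.

An *$\eta$-run* is a sequence of register vectors $y^0,\dots,y^N$ in which the initialization, each instruction, and each test hold up to an error $\eta$ in the maximum norm. A *run* is a $0$-run. It is *small* if $\|y^k\|_1\le\ell$ for all $k$.

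**Proposition 3.1.** From a program with $N$ instructions one can construct, in polynomial time, a platoon of $n\le CNp$ vehicles and indices $1=i_0<\dots<i_N=n$ with the following properties.

(i) Every small run extends affinely to a feasible plan with $\mathbf y_{i_k}=y^k$. In this plan all selected terms vanish and $|z_i(s)|\le5\tau\ell$. If all tests are upper tests, then also $U_s(\mathbf y_i)\ge-6\ell$ for all $i,s$.

(ii) If the selected terms of a feasible plan have magnitude at most $\eta$, then $(\mathbf y_{i_k})_k$ is a $Cp^4\eta$-run.

*Proof.* The first link is release$(\emptyset)$. Each release or shift instruction is a single link.

*Additions.* The three links
$$\text{drag}(s,d),\qquad \text{shift}(s,-d),\qquad \text{shift}\big(s+1,\,-d(\rho-cd)\big)$$
compose to $y_{s+1}\leftarrow y_{s+1}-2cd\,y_s$. Repeating them $K:=\lceil1/(2c\ell)\rceil$ times with $d=-\lambda/(2cK)$ adds $\lambda y_s$ to $y_{s+1}$.

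For distant registers $t<s$, sweep upward by performing $y_{k+1}\leftarrow y_{k+1}+y_k$ for $k=t,\dots,s-2$. Add $\lambda y_{s-1}$ to $y_s$, and undo the sweep in reverse order. This adds $\lambda(y_t+\dots+y_{s-1})$ to $y_s$. Doing the same with $(t+1,-\lambda)$ leaves the net change $\lambda y_t$. At most $Cp$ links are used.

*Tests.* To test $U_s\le\theta$, move from $y$ to $y+(b^+-\theta)\mathbf 1_s$ and back. Do so in at most $C$ equal rounds, each shifting the coordinates $s,\dots,p$ in turn by one amount of magnitude at most $\ell$. The upper control bound of the middle vehicle is exactly $U_s(y)\le\theta$. A lower test uses $b^-$ in place of $b^+$.

(i) Every link changes at most two coordinates, each by at most $2\ell$. For drag links this uses $0\le F'\le1$. Hence $|z_i(s)|\le5\tau\ell$.

Between the triples of links in an addition, each register is a combination of the incoming registers with coefficients in $[-1,1]$. So $\|\mathbf y_i\|\le2\ell$ outside the tests, and (P) together with $|U_s|\le4\ell$ gives feasibility there.

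During a test, $\mathbf y_i$ stays within $3\ell$ of some $t\mathbf 1_s$ with $t\in[b^-,b^+]$. Moreover, $U_s$ stays between $U_s(y)$ and its value at the middle vehicle, both of which are admissible. So (P) applies again. In an upper test we have $t\ge0$, hence $U_{s'}(t\mathbf 1_s)\ge0$ for every $s'$. This gives the last claim.

(ii) A test has at most $Cp$ shift links, so its error is at most $Cp^2\eta$.

In an addition, consider the linear part of any stretch of consecutive links. Within an upward sweep and the addition that follows it, this matrix has entries in $[-1,1]$, so its norm is at most $p$. Within a downward sweep it is bidiagonal, with norm at most $2$. Any stretch therefore has norm at most $4p^2$. The total error is at most $Cp\cdot4p^2\cdot Cp\eta$. ∎

All initial spacing errors are at most $\tau\ell/2$. The instances below can thus be placed within any fixed distance of the desired formation.

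## 4 Lower Bounds for Globally Optimal Solutions

Consider the system
$$\sum_{j=1}^m a_{s,j}\,\xi_j=t_s\quad(s=2,\dots,p),\qquad \xi\in\{0,1\}^m.\tag{2}$$
Its data are nonnegative integers with $\sum_ja_{s,j}\le T$ and $t_s\le T$, where $T\ge1$. Put $h:=\ell/4$ and $\delta_0:=h/(5\tau)$.

**Proposition 4.1.** From (2) one can construct in polynomial time a platoon and a number $\varepsilon_*=1/(Cm^4p^{16}T^4)$ with the following properties. Give the selected terms weight $1$ and all other terms a weight $\omega\in(0,1]$.

(i) If (2) is solvable, then $J^*\le Cnp\,\omega$.

(ii) If a feasible plan has $J\le\varepsilon_*$, then (2) is solvable. A solution can be read from any vector within $\delta_0$ of the first move of that plan.

*Proof.* Let $\sigma:=ch^2/(20pT^2)$. For $j=1,\dots,m$, the program does the following.

1. Release $y_1$, call its value $h\xi_j$, and test $0\le U_1\le h$.
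2. Add $(\rho-ch)y_1$ to $y_2$, test $U_2\ge0$, and undo the addition.
3. For $s=2,\dots,p$, add $(\sigma a_{s,j}/h)\,y_1$ to $y_s$.

At the end it releases $y_1$, shifts $y_s$ by $-\sigma t_s$ for $s\ge2$, and tests $U_s=0$ for every $s$ by two inequalities. There are $N\le Cmp$ instructions.

The test in step 2 is enforced by a vehicle's braking limit. It reads
$$ch^2\,\xi_j(1-\xi_j)\le\sigma\sum_{k<j}a_{2,k}\,\xi_k.\tag{3}$$

(i) A solution of (2), with the last released value set to zero, passes all tests. The run is small, since $\|y\|_1\le2h+p\sigma T\le\ell$. In the plan from Proposition 3.1(i), the selected terms vanish and all other terms are bounded by $C$.

(ii) The selected terms have magnitude at most $\sqrt{2J}$. The plan therefore gives an $\eta$-run with $\eta=Cp^4\sqrt J$. Execute the program exactly with the same released values, ignoring the tests. The two executions differ by at most $N\eta$ in $y_1$, and hence by at most $CN^2\eta$ in every register. So the exact execution passes each test up to an error $\nu:=CN^2p^4\sqrt J$. Choose the constant in $\varepsilon_*$ so that $\nu\le\sigma/(4p)$.

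Step 1 gives $-\nu\le h\xi_j\le h+\nu$. In particular $\xi_j\le2$, so (3) gives
$$\xi_j(1-\xi_j)\le\frac{3\sigma T}{ch^2}\le\frac1{8T}.$$
Together, these bounds place $\xi_j$ within $1/(4T)$ of some $\bar\xi_j\in\{0,1\}$.

The final tests give $|y_s|\le|y_{s-1}|+\nu$ by induction, so $|y_s|\le p\nu\le\sigma/4$. At that point $y_s=\sigma(\sum_ja_{s,j}\xi_j-t_s)$ for $s\ge2$. Hence
$$\Big|\sum_ja_{s,j}\bar\xi_j-t_s\Big|\le\frac14+\frac14 .$$
The left side is an integer, so $\bar\xi$ solves (2).

Finally, the vehicle at the $j$th release has $\tau u_i(0)=h\xi_j+\bar v-F(\bar v)$. An error of $\delta_0$ in $u_i(0)$ changes the inferred $\xi_j$ by $1/5$, so rounding still gives $\bar\xi_j$. ∎

We use the exponential time hypothesis (ETH) in the form given by the sparsification lemma [9]: for some $\gamma_0>0$, 3-SAT with $M$ variables and clauses in total cannot be solved in time $O(2^{\gamma_0M})$.

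**Theorem 4.1.** Fix physical data satisfying A.1 and A.2. Consider instances whose weights take only two values, $1$ and some $\omega\in(0,1]$.

(i) For every fixed $p\ge2$ and $k\ge1$, approximating $J^*$ within a factor $2^{n^k}$ is NP-hard.

(ii) For every fixed $p\ge2$, computing a vector within $\delta_0$ of the first move of some optimal plan is NP-hard.

(iii) If $p$ is part of the input, the task in (ii) is NP-hard even with $1/\omega$ bounded by a polynomial in $n$.

(iv) Under ETH there is $\gamma>0$ such that, for every fixed $p\ge2$, no algorithm finds a feasible plan with $J\le J^*+\varepsilon$ in time $\varepsilon^{-\gamma p}$ times a polynomial in the input length.

*Proof.* Take a 3-SAT formula with $M$ variables and clauses in total. Introduce a binary unknown for each literal and two binary slacks for each clause. Require complementary literals to sum to $1$. Require the three literals and two slacks of each clause to sum to $3$. These $M$ equations in $2M$ unknowns are solvable exactly when the formula is satisfiable.

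Split the equations into $p-1$ groups of size at most $\lceil M/(p-1)\rceil$. Combine each group into one equation, using powers of $6$ as multipliers. Every original left side lies in $\{0,\dots,5\}$, so no carries occur. We obtain an equivalent system (2) with $T=6^{\lceil M/(p-1)\rceil}$.

For (i), choose $\omega$ so that $Cnp\,\omega=2^{-n^k}\varepsilon_*$. A satisfiable formula gives $J^*\le2^{-n^k}\varepsilon_*$. An unsatisfiable one gives $J^*>\varepsilon_*$.

For the other parts, choose $Cnp\,\omega=\varepsilon_*/2$. If the formula is satisfiable, every feasible plan with $J\le J^*+\varepsilon_*/2$ reveals a solution, which can be checked. This proves (ii). Taking $p=M+1$ gives $T=6$ and proves (iii).

For fixed $p$ and $\varepsilon=\varepsilon_*/2$, we have $1/\varepsilon\le6^{8M/p}\,\mathrm{poly}(M)$. An algorithm as in (iv) would decide the formula in time $6^{8\gamma M}\mathrm{poly}(M)$. This contradicts ETH when $6^{8\gamma}<2^{\gamma_0}$. ∎

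**Remark 4.1.** Neither $p\ge2$ nor $c_2>0$ can be dropped from the construction, since the problem is convex if either fails. There is no conflict with [1, Corollary 5.1], which fixes $n$ and the weights before letting the drag vanish. Here a smaller drag is offset by a longer platoon.

## 5 A Lower Bound for KKT Points

### 5.1 An Auxiliary Least Squares Problem

A point $\xi$ in a box is *$\epsilon$-stationary* for $\Phi$ if $\nabla\Phi(\xi)^T(\xi'-\xi)\ge-\epsilon$ for every $\xi'$ in the box.

We use the following result [6, Theorems 4.1 and 6.1]. Given $\epsilon>0$, $\Lambda\ge1$, and circuits that evaluate a $C^1$ function $f$ and its gradient on $[0,1]^2$ in polynomial time, with both promised to be $\Lambda$-Lipschitz, finding an $\epsilon$-KKT point is CLS-hard. The same then holds for $\epsilon$-stationary points. Indeed, moving every coordinate within $\sqrt\epsilon$ of the boundary onto it gives a $(1+2\Lambda)\sqrt\epsilon$-KKT point.

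A *least squares problem of width $k$* is a function
$$\Phi(\xi)=\frac12\sum_j\kappa_j\big(Y_j(\xi)+X_j(\xi)^2\big)^2,\qquad\xi\in[0,1]^m,\tag{4}$$
where $\kappa_j\in(0,1]$, and the affine functions $X_j,Y_j$ together involve at most $k$ consecutive variables.

The next lemma combines known devices. Shifted grids and geometrically decreasing penalties are used in [7], where the latter are credited to Krentel. Storing many bits in one real number is standard; see [10].

**Lemma 5.1.** There is an absolute constant $k$ for which the following task is CLS-hard: given (4) and $\epsilon>0$, find a point within $1/25$ of some $\epsilon$-stationary point.

*Proof.* The notation in this proof is local. Take $f,\Lambda,\epsilon$ as above. A *routine* is a polynomially long list of assignments to an absolute number of memory cells. Each assigned value is an affine function of the cells plus the square of another. A product takes two assignments. Steps 1–3 build a routine for a polynomial $\tilde f$ whose gradient is close to $\nabla f$.

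*Step 1: smooth thresholds.* The odd map $\phi(t)=(3t-t^3)/2$ preserves $[-1,1]$ and has $0\le\phi'\le3/2$ there. It satisfies $\phi(t)\ge11t/8$ on $[0,\frac12]$. On $[0,1]$ it satisfies $1-\phi(t)\le\frac32(1-t)^2$ and $\phi'(t)\le3(1-t)$.

Let $\gamma,\eta\in(0,\frac14]$. It follows that, for some $q=O(\log\gamma^{-1}+\log\log\eta^{-1})$, the function $H_{\gamma,\eta}:=(1+\phi^{\circ q})/2$ has two properties.

- For $\gamma\le|t|\le1$, it is within $\eta$ of the unit step function, and $|H'_{\gamma,\eta}|\le\eta$.
- On $[-1,1]$ it takes values in $[0,1]$, and $|H'_{\gamma,\eta}|\le(3/2)^q$.

*Step 2: local approximations.* Let $N=2^\nu$. In Steps 2 and 3, "poly" means polynomial in the input length and $\nu$. For $e\in\{0,1\}^2$, call $x\in[0,1]^2$ *$e$-good* if it is within $3/(4N)$ of a point $\hat x_e\in(2\mathbb Z^2+e)/N$. This point is unique and lies in the square. Every $x$ is $e$-good for some $e$.

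For an $e$-good $x$, the number $R=(Nx_l-e_l)/2$ is within $3/8$ of a nonnegative integer. Its binary digits are extracted from the top by
$$b\leftarrow\mathrm{step}(R-2^j+\tfrac12),\qquad R\leftarrow R-2^jb.$$
From these digits, a Boolean circuit of polynomial size computes the coefficients of the first-order Taylor polynomial of $f$ at $\hat x_e$, each to accuracy $N^{-2}$.

Store the wires of this circuit in one cell as $\sum_j2^jb_j$. Read a wire by extracting digits from a copy of that cell, and compute NAND as $\mathrm{step}(\frac32-b-b')$. This takes $O(1)$ cells and polynomially many thresholds. Each threshold argument is affine in $x$ and the earlier threshold outputs, and has magnitude at least $1/8$ when $x$ is $e$-good.

Scale the arguments so that the absolute values of their coefficients, including the constant, sum to at most $1$. Their magnitude at $e$-good points is then at least $2\gamma=2^{-\mathrm{poly}}$. Replace every step by $H_{\gamma,\eta}$ with $\eta\le\gamma$.

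By induction, at $e$-good points every output is within $\eta$ of its true bit and has gradient of norm at most $\eta$. At all points the outputs lie in $[0,1]$ and have gradients bounded by $2^{\mathrm{poly}}$. For a suitable $\eta=2^{-\mathrm{poly}}$, we obtain a routine for a polynomial $T_e$ with
$$|T_e-f|\le C\Lambda/N^2,\qquad\|\nabla T_e-\nabla f\|\le C\Lambda/N\qquad\text{at $e$-good points}.$$
On the whole square both quantities are at most some $M=2^{\mathrm{poly}}$.

*Step 3: gluing.* Choose a rational $\lambda$ with $|N^2\lambda-\pi N|\le1/20$. Applying $a\mapsto2a^2-1$ to $\lambda t$ a total of $2\nu$ times gives $\chi(t)=\cos(N^2\arcsin\lambda t)$. For large $N$ and $t\in[0,1]$, this angle is within $1/10$ of $\pi Nt$, and $|\chi'|\le4N$. Put
$$\eta':=\frac1{MN^2},\qquad\psi_0:=H_{1/4,\eta'}\circ\chi,\qquad\psi_1:=1-\psi_0,\qquad\Psi_e(x):=\psi_{e_1}(x_1)\psi_{e_2}(x_2).$$
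Then $\sum_e\Psi_e=1$. By Step 1, $\|\nabla\Psi_e\|\le4NK$ with $K=(\log(1/\eta'))^{O(1)}=\mathrm{poly}$.

If $x$ is not $e$-good, some $Nx_l$ is within $1/4$ of an integer whose parity differs from $e_l$. Hence $\Psi_e\le\eta'$ and $\|\nabla\Psi_e\|\le4NK\eta'$ there. For $\tilde f:=\sum_e\Psi_eT_e$, it follows that
$$\|\nabla\tilde f-\nabla f\|=\Big\|\sum_e\big[(T_e-f)\nabla\Psi_e+\Psi_e(\nabla T_e-\nabla f)\big]\Big\|\le\frac{C\Lambda K}{N}.$$
Choose $\nu$, polynomial in the input length, so that this is at most $\epsilon/8$ and $\Lambda/N\le\epsilon/10$.

*Step 4: the least squares problem.* Let the routine for $\tilde f$ use $k-1$ cells. Insert trivial assignments so that the cells are overwritten cyclically. List their initial and successive contents as $\xi_1,\dots,\xi_m$, with $(\xi_1,\xi_2)=x$ and $\xi_m=\tilde f(x)$. For $j\ge3$ we have $\xi_j=G_j(\xi)$, where $G_j$ involves only the preceding $k-1$ variables.

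The exact values satisfy computable bounds $|\xi_j|\le B_j\le2^{\mathrm{poly}}$, with $B_j=1$ for threshold outputs. On $[0,1]^2\times\prod_{j\ge3}[-B_j-2,B_j+2]$ define
$$\Phi:=\frac12\sum_{j=3}^m\vartheta^j(G_j-\xi_j)^2+\frac12\vartheta^{m+1}(\xi_m+B_m+3)^2 .$$
After rescaling the box, this has the form (4). Below, $B$ denotes computable bounds $2^{\mathrm{poly}}$ independent of $\vartheta$, and $\vartheta=2^{-\mathrm{poly}}$ is chosen small in terms of them.

Let $\xi$ be $\vartheta^{m+2}$-stationary, and put $R_j:=\xi_j-G_j(\xi)$. Then $|\partial_j\Phi-\vartheta^jR_j|\le B\vartheta^{j+1}$. If the earlier variables are within $B\vartheta$ of their exact values, then $|G_j(\xi)|\le B_j+1$. Testing stationarity by replacing $\xi_j$ with $G_j(\xi)$ gives $R_j^2\le B\vartheta|R_j|+\vartheta^2$, so $|R_j|\le B\vartheta$. Errors grow by a factor $2^{\mathrm{poly}}$ in each of the $m$ steps. By induction, all variables are within $B\vartheta\le1/8$ of their exact values at $x=(\xi_1,\xi_2)$.

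Given $x'\in[0,1]^2$, set $(D_1,D_2)=x'-x$ and $D_j=\nabla G_j(\xi)^TD$ for $j\ge3$. Then $\nabla R_j^TD=0$, and $\xi+D/B$ lies in the box. Stationarity gives $D_m\ge-B\vartheta$. By the chain rule, $D_m$ is within $B\vartheta$ of $\nabla\tilde f(x)^T(x'-x)$. So $x$ is $\epsilon/2$-stationary for $f$, and $\hat x_e$ is $\epsilon$-stationary whenever $x$ is $e$-good.

For such an $e$, the digits of $\hat x_e$ are within $\eta+1/8\le1/4$ of variables whose interval has length $6$. An error of $1/25$ in the rescaled variables therefore still determines them. We decode the four candidates and check each one. ∎

### 5.2 KKT Points of the MPC Optimization Problem

**Theorem 5.1.** Fix physical data satisfying A.1 and A.2. There are an absolute constant $p_0$ and a constant $\delta_1>0$ such that, for every fixed $p\ge p_0$, computing a vector within $\delta_1$ of the first move of some KKT point is CLS-hard. The hard instances have positive weights, and all their optimal plans are KKT points.

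*Proof.* Take $k$, $\Phi$ and $\epsilon$ from Lemma 5.1. Put $p_0:=k+4$, $h:=\ell/(2k+4)$, and $\delta_1:=h/(50\tau)$. Constants may now depend on $p$.

*The program.* Registers $3,\dots,k+2$ hold data, and $y_{p-1}$ stays zero. To impose a linear inequality on the first $k+2$ registers, add its left side to $y_p$, apply an upper test to $U_p$, and undo the additions. An equation is imposed as two inequalities.

To *display* a pair $(a,b)$ of affine functions of the data, release $y_1,y_2$ and impose $y_1=a$ and $y_2-\rho y_1=b$. Then release them again and impose $y_1=y_2=0$. At the first of these two release links, $w_i(2)=b+ca^2$.

For $j=1,\dots,m$, release the next data register in cyclic order, call its value $h\xi_j$, and confine it to $[0,h]$. Display $(h\xi_j,0)$. Then, for each summand of (4) whose last variable is $\xi_j$, display $(\mu X,c\mu^2Y)$ and *mark* the resulting term
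$$w_i(2)=c\mu^2(Y+X^2).$$
Choose $\mu=2^{-\mathrm{poly}}$ so small that all instructions are admissible and $|\mu X|,|c\mu^2Y|\le h/2$ on the box. The runs are then small and depend affinely on $\xi\in[0,1]^m$. Let $\mathbf y(\xi)$ be the plan given by Proposition 3.1(i).

*The weights.* Give the selected $z$ and $z'$ terms weight $1$, and the selected $w$ terms weight $\omega_0:=(4/\tau^2+4p)^{-1}$. Give the $j$th marked term weight $\kappa\kappa_j$, and every remaining term weight $\kappa^2$. Accordingly,
$$J=P+\kappa Q+\kappa^2R,\qquad P(\mathbf y(\xi))=0,\qquad Q(\mathbf y(\xi))=c^2\mu^4\,\Phi(\xi).$$
The map from controls to speeds is a diffeomorphism, so KKT points may be studied in the variables $\mathbf y$.

*Feasible directions.* Let $\mathbf y$ be any feasible plan, and put $D:=\mathbf y(\xi')-\mathbf y$ with $\xi'\in[0,1]^m$. All constraints other than the lower control bounds are convex in $\mathbf y$, so $D$ satisfies their linearizations. For the lower control bounds,
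$$U_s(\mathbf y_i)+\nabla U_s(\mathbf y_i)^TD_i=U_s(\mathbf y_i(\xi'))-cD_{i,s-1}^2\ge-6\ell-cv_{\max}^2>b^-.$$
Hence $\nabla J(\mathbf y)^TD\ge0$ whenever $\mathbf y$ is a KKT point.

The same computation applies with the strictly feasible plan $0$ in place of $\mathbf y(\xi')$. It gives the Mangasarian–Fromovitz condition at every feasible plan, so optimal plans are KKT points.

*Descent of the penalty.* We claim that every feasible plan satisfies
$$\nabla P(\mathbf y)^TD\le-P(\mathbf y).\tag{5}$$
An affine selected term $a$ has $\nabla a^TD=-a$. For the term $w=w_i(s+1)$ of a drag link, the exact second-order expansion is
$$0=w+\nabla w^TD+c\,(D_{i,s}+D_{i-1,s})(d-\delta_s).$$
Since $2cv_{\max}\le1$, this gives $w\,\nabla w^TD\le-\frac12w^2+\frac12(d-\delta_s)^2$. By (1) and the Cauchy–Schwarz inequality, $\omega_0(d-\delta_s)^2$ is at most the sum of squares of the affine selected terms of that link. Summing over the links proves (5).

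*Decoding.* Let $\mathbf y$ be a KKT point, and let $B$ denote computable bounds $2^{\mathrm{poly}}$ independent of $\kappa$. By (5),
$$\kappa\,\nabla Q(\mathbf y)^T\big(\mathbf y(\xi')-\mathbf y\big)\ge P(\mathbf y)-B\kappa^2\qquad\text{for all }\xi'\in[0,1]^m.\tag{6}$$
In particular $P(\mathbf y)\le B\kappa$. By Proposition 3.1(ii), $\mathbf y$ gives an $\eta$-run with $\eta=B\sqrt\kappa$.

Let $h\xi_j$ be the projection onto $[0,h]$ of the $j$th released data value, and compare this $\eta$-run with the run of $\xi$. A discrepancy $E$ before an instruction becomes at most $C(E+\eta)$ after it. This is immediate except at a release. There, the boundedly many instructions that follow enforce the required values up to $C(E+\eta)$. The vehicles between the indices $i_k$ obey their affine maps up to $C\eta$. Therefore $\|\mathbf y-\mathbf y(\xi)\|\le C^n\eta\le B\sqrt\kappa$.

Since $\mathbf y(\cdot)$ is affine, (6) now gives $\nabla\Phi(\xi)^T(\xi'-\xi)\ge-B\sqrt\kappa$. Choose $\kappa$ with $B\sqrt\kappa\le\min(\epsilon,h/50)$. Then $\xi$ is $\epsilon$-stationary. The vehicles displaying $(h\xi_j,0)$ show that any vector within $\delta_1$ of the first move determines $\xi$ within $1/25$. Lemma 5.1 completes the proof. ∎

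## 6 A Fully Distributed Scheme for Global Approximation

We now assume only A.1, so the platoon may be heterogeneous. Dynamic programming on a grid is the usual approach to chain-structured problems. Plain rounding can violate the safety constraints, so we round in a way that preserves them.

For an integer $M\ge1$, let $\eta:=(v_{\max}-v_{\min})/M$. The *menu* of vehicle $i$ consists of the speed sequences within the speed range in which each $v_i(s+1)$ either lies in $v_{\min}+\eta\{0,\dots,M\}$ or equals $F_i(v_i(s))+\tau a_{i,\min}$. It has at most $(M+2)^p$ elements.

**Lemma 6.1.** For every feasible plan $v$ there is a feasible plan $\hat v$ from the menus with $0\le v_i(s)-\hat v_i(s)\le2^s\eta$ for all $i,s$.

*Proof.* We construct $\hat v\le v$ from front to rear, and forward in time for each vehicle. By the proof of [1, Proposition 3.1], the next speed $\max(v_{\min},\hat v_i(s)+\tau a_{i,\min})$ satisfies all constraints if the current state does and the predecessor's speeds are at least $v_{\min}$. Lowering the next speed only helps the safety constraint. So the admissible next speeds form an interval with lower endpoint
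$$\underline v=\max\big(v_{\min},\,F_i(\hat v_i(s))+\tau a_{i,\min}\big).$$
This endpoint is a menu value. It is at most $v_i(s+1)$ because $F_i$ is nondecreasing. Let $\hat v_i(s+1)$ be the largest admissible menu value not exceeding $v_i(s+1)$.

Put $E_s:=\max_i(v_i(s)-\hat v_i(s))$. The predecessor's position at time $s+1$ has decreased by at most $\tau(E_1+\dots+E_s+E_{s+1}/2)$. Lowering $v_i(s+1)$ by $\theta$ gains at least $(r_i+\tau/2)\theta\ge\frac32\tau\theta$ in the safety constraint. Since $F_i'\le1$, lowering it by $E_s$ preserves the upper control bound. So with
$$\theta:=\max\big\{E_s,\ \tfrac23(E_1+\dots+E_s)+\tfrac13E_{s+1}\big\},$$
the speed $v_i(s+1)-\theta$ is either admissible or below $\underline v$.

In both cases $v_i(s+1)-\hat v_i(s+1)\le\theta+\eta$. Thus $E_{s+1}\le\frac32\eta+E_1+\dots+E_s$, and induction gives $E_s\le\frac32\,2^{s-1}\eta$. ∎

Let $J_i$ be the cost of link $i$ as a function of the speed sequences of vehicles $i-1$ and $i$. Set $J_i=+\infty$ if a constraint of vehicle $i$ fails.

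**Algorithm 1.**

1. Each vehicle sends its state and parameters to its follower. The leader's menu is its predicted speed sequence.
2. With $V_{n+1}:=0$, for $i=n,\dots,1$, vehicle $i$ computes $V_i(a):=\min_b\,[J_i(a,b)+V_{i+1}(b)]$ and sends this table to its predecessor. Here $a$ and $b$ range over the menus of vehicles $i-1$ and $i$.
3. For $i=1,\dots,n$, vehicle $i$ takes a minimizing $b$ for its predecessor's choice and sends it to its follower.

**Theorem 6.1.** Suppose A.1 holds, all weights are at most $1$, and the physical data and initial spacing errors are bounded by a constant. Algorithm 1 uses only communication between neighbors and returns a feasible plan with
$$J\le J^*+C\,2^pp^3n/M.$$
For fixed $p$, it reaches accuracy $\varepsilon\in(0,1)$ in time $(n/\varepsilon)^{2p}$ times a polynomial in the input length.

*Proof.* The algorithm minimizes $J$ over the feasible menu plans. Round an optimal plan by Lemma 6.1. Each of the $3np$ terms has magnitude at most $Cp$ and changes by at most $Cp\,2^p\eta$. This gives the bound. Each vehicle examines at most $(M+2)^{2p}$ pairs, and for fixed $p$ all numbers have polynomial length. ∎

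Together with Theorem 4.1(iv), this shows that under ETH the best exponent of $1/\varepsilon$ lies between $\gamma p$ and $2p$.

## 7 Conclusion

A fixed positive drag coefficient, however small, makes platoon centered MPC with arbitrary diagonal weights NP-hard at horizon two. This holds for identical vehicles starting near the desired formation. At a larger constant horizon, even the first move of a KKT point is CLS-hard to approximate. Global approximation with exact feasibility remains possible, at a cost whose exponent is linear in the horizon.

These are worst-case results and do not contradict the ten-vehicle experiments in [1]. They show that a polynomial-time guarantee for the applied controls needs further restrictions, for example on the weights. The arguments here do not settle the case of weights within a constant ratio, or the complexity of KKT points for $2\le p<p_0$.
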